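# OPTIMAL ERROR EXPONENTS FOR FINDING DISCONTINUITIES OF SIGNALS FROM THE RANKS OF NOISY DISCRETE DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A signal takes two constant values, separated by a plane through the center of a ball in $\mathbb R^p$, $p\ge2$. It is observed at $N$ grid nodes with independent errors having a common unknown continuous distribution. Let $\rho$ be the Hellinger affinity of the distributions of the data on the two sides. For a given $\delta<\pi/4$ we construct a rank algorithm which tests for the edge and returns a set of orientations of diameter at most $2\delta$. The test has the best error exponent among distribution-free tests. The set fails to contain the true orientation with probability at most $\max(\rho,\rho_*)^{2\delta N/\pi+o(N)}$, where $\rho_*^2=2\delta/(\pi-2\delta)$. For $\rho\ge\rho_*$ this cannot be improved even if the noise distribution is known. The threshold is sharp: if $\rho_0<\rho_*$, no procedure has the bound $\rho^{2\delta N/\pi+o(N)}$ for all distributions with $\rho\ge\rho_0$. For $p=2$ and $\delta<\pi/6$ the same bound holds for a point estimate with angular tolerance $\delta$. For $p\ge3$ an optimal point estimate is obtained for small $\delta$, under a condition satisfied by Gaussian and uniform noise.

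*Key words and phrases.* Edge detection, ranks, large deviations, Hellinger affinity, adaptation.

## 1. INTRODUCTION

In this paper we study how fast the error probabilities of an edge detector can decrease when the noise distribution is unknown. We assume that:

1) the window is a ball in $\mathbb R^p$, $p\ge2$, containing $N$ nodes of a rectangular grid; the discontinuity surface $\Gamma$ is a plane through its center with unit normal $\theta$; the signal equals $s^-$ on one side of $\Gamma$ and $s^+=s^-+D$, $D>0$, on the other;

2) the errors are independent with a common continuous distribution function $F$, and $F,s^\pm,\theta$ are unknown;

3) a false alarm probability $\epsilon\in(0,1)$ and an angular tolerance $\delta\in(0,\pi/4)$ are given.

The grid step tends to zero while $F,s^\pm,\epsilon,\delta$ stay fixed. Let $f_\pm$ be densities of the laws $F_\pm=F(\cdot-s^\pm)$ with respect to a dominating measure. Put

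$$\rho_t=\int f_+^tf_-^{1-t}\quad(0<t<1),\qquad \rho=\rho_{1/2}<1,\tag{1.1}$$

$$w=\frac{2\delta}{\pi},\qquad \rho_*=\sqrt{\frac{w}{1-w}},\qquad E(\rho)=-w\ln\max(\rho,\rho_*).\tag{1.2}$$

We consider two ways of reporting the orientation.

*Variant I.* The ordered observations are cut into consecutive groups, and each direction receives a score. The score is a maximized likelihood of the group labels, with a reward for well separated distributions. One keeps the directions which beat all competitors at an angle of $2\delta$ or more. The resulting set has diameter at most $2\delta$ and misses $\theta$ with probability at most $e^{-NE(\rho)+o(N)}$. For $\rho\ge\rho_*$ no procedure has a better exponent, even one which knows $F$ and $s^\pm$. For $p=2$ and $\delta<\pi/6$ the center of the set is a point estimate with tolerance $\delta$ and the same bound.

*Variant II.* For $p\ge3$ a set of diameter $2\delta$ need not fit into a cap of radius $\delta$. With a modified reward we still obtain a point estimate with the optimal exponent $-w\ln\rho$. This requires that $\rho$ lie in a given compact subinterval of $(0,1)$, that $\delta$ be small, and that

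$$\rho_t\,\rho_{1-t}\le\rho^{8t(1-t)},\qquad 0<t<1.\tag{1.3}$$

Gaussian noise satisfies (1.3) with equality, and uniform noise satisfies it because $\rho_t\equiv\rho$. Some condition on $F$ is necessary here (see Section 7).

Our starting point is Theorem 1 of Katsevich and Ramm [7], whose proof is carried out in the above model. They split the window at the median and use the centroid of the upper half. They show that the probabilities of missing the edge and of an angular error above $\delta$ tend to zero. When the median split is not error-free, the exponent of the second probability is only $O(\delta^2)$ (Section 7), whereas the optimal one is linear in $\delta$. Other work on edges, such as [4], [5], [8], [9], concerns the order of the estimation error, and [1] treats detection thresholds for rank scans.

Several ideas below are borrowed. The exponent for two known hypotheses is due to Chernoff [2]. Estimators which are optimal for large deviations at a prescribed tolerance are studied in [12]. Weighting a likelihood by the reciprocal of a target error probability is the idea of Feder and Merhav [3]. The closest adaptation result we know is [10], on locating an outlying sequence over a finite alphabet. There, when both distributions are unknown, the exponent for known distributions is approached as the number of sequences grows. Parts a) of Theorems 1 and 2 adapt the known optimality theory of two-sample tests [11], [13].

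What is new here, to our knowledge, is 1) exact attainment of the optimal orientation exponent from ranks alone, 2) the sharp threshold $\rho_*$ for such attainment, and 3) the optimal point estimate of Variant II. For $\rho<\rho_*$ we do not claim that $E(\rho)$ is optimal for an individual $F$.

Sections 2 and 3 describe the algorithms. Section 4 justifies the first, and Section 5 proves its optimality and the sharpness of $\rho_*$. Section 6 justifies the second. Section 7 contains comparisons and remarks. An approximation lemma is proved in the Appendix.

## 2. EDGE DETECTION ALGORITHM

Let the window be $|x|\le R$, and let $h$ be the largest step of the grid. As in [7], the origin is the center of a grid cell, so the set of nodes is symmetric and $N=2M$. The data are

$$u(x)=s^{\sigma_\theta(x)}+e(x),\qquad \sigma_\theta(x)=\operatorname{sign}\langle x,\theta\rangle,\tag{2.1}$$

where the $e(x)$ are the errors. We assume that $\theta$ belongs to the set $\Theta$ of unit vectors orthogonal to no node. Thus each half-ball has $M$ nodes. Since $N$ hyperplanes divide $\mathbb R^p$ into at most $(N+1)^p$ regions, there are at most $(N+1)^p$ sign vectors $\sigma_\theta$. Orientations are compared by the angle between the planes,
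$$\angle(\theta,\theta')=\arccos|\langle\theta,\theta'\rangle|.$$

A *pair* $P=(P_+,P_-)$ consists of two probability vectors on the same finite alphabet. Define $\rho_t(P)$ and $\rho(P)$ as in (1.1), and write $E(P)=E(\rho(P))$. Let $K$ be the power of two with $K\le\ln(R/h)<2K$. Let $\mathcal P_K$ be the set of pairs on the alphabets $\{1,\dots,k\}$, $k\le K$, whose entries are positive multiples of $1/K$.

A *cut* is a vector $c=(n_1,\dots,n_k)$ of nonnegative integers with sum $N$. It places the nodes with the $n_1$ smallest observations in group 1, the next $n_2$ in group 2, and so on. Let $j(x)$ be the group of $x$. Define

$$m(\theta,c,P)=\prod_x\frac{P_{\sigma_\theta(x)}(j(x))}{n_{j(x)}},\qquad
L(\theta)=\max_{P\in\mathcal P_K,\ c}\ m(\theta,c,P)\,e^{N\Psi(P)},\tag{2.2}$$

where $c$ and $P$ have the same length. In this Section the *reward* is $\Psi=E$.

*Step 1.* Number the nodes $x_1,\dots,x_N$ so that the observations increase. Compute the scores $L(\theta)$ and

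$$T=\max_{\theta\in\Theta}\ \max_{k\le N}\Big|\sum_{i\le k}\sigma_\theta(x_i)\Big|.$$

*Step 2.* Declare an edge if $T>A_0$, with $A_0$ from Step 0. Report the set

$$S=\{\theta\in\Theta:\ L(\theta)>L(\theta')\text{ for all }\theta'\in\Theta\text{ with }\angle(\theta,\theta')\ge2\delta\},\tag{2.3}$$

and the center $\hat\theta$ of a smallest cap containing $S$ (any direction if $S$ is empty).

Two directions cannot beat each other, so $S$ has diameter at most $2\delta$.

*Step 0.* Take the least $A_0$ for which $T>A_0$ has probability at most $\epsilon$ under a uniformly random ordering of the nodes.

For a constant signal the ordering is uniform. Hence the false alarm probability is at most $\epsilon$ for every continuous $F$.

We have $|\mathcal P_K|\le4^K$, and the maximum over cuts can be found by dynamic programming. So for fixed $p$ the scores can be computed in time polynomial in $N$. We shall use the relations

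$$K\to\infty,\qquad K\ln N=o(N),\qquad (h/R)\ln K\to0.\tag{2.4}$$

## 3. POINT ESTIMATION ALGORITHM

Fix $A>1$. Let $\mathcal G$ be the set of pairs $P$ such that $e^{-A}\le\rho(P)\le e^{-1/A}$ and

$$\rho_t(P)\rho_{1-t}(P)\le\rho(P)^{8t(1-t)}+\delta\qquad\text{for }\delta\le t\le1-\delta.\tag{3.1}$$

*Step 1′.* Compute the scores (2.2) with the reward $\Psi=E$ on $\mathcal G$ and $\Psi=E/3$ outside $\mathcal G$.

*Step 2′.* Report a unit vector $\check\theta$ which minimizes
$$\varphi\mapsto\max\{L(\theta'):\ \theta'\in\Theta,\ \angle(\theta',\varphi)>\delta\}.$$

The minimum exists because $L$ takes finitely many values. Both of our rewards are bounded, depend only on the function $t\mapsto\rho_t(P)$, and are unchanged when $P_+$ and $P_-$ are exchanged. In particular $L(-\theta)=L(\theta)$.

## 4. JUSTIFICATION OF THE EDGE DETECTION ALGORITHM

Let $\mathbf P_\theta$ be the law of the data (2.1). For events $\mathcal A_\theta$, which may depend on the grid, write

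$$\mathbf r\{\mathcal A_\theta\}=\limsup_{h\to0}\ \sup_{\theta\in\Theta}\mathbf P_\theta(\mathcal A_\theta)^{1/N}.$$

**Theorem 1.** *Fix a continuous $F$, $D>0$, $\epsilon\in(0,1)$ and $\delta\in(0,\pi/4)$. For the algorithm of Section 2:*

a) $\mathbf r\{T\le A_0\}\le\rho$;

b) $\mathbf r\{\theta\notin S\}\le\max(\rho,\rho_*)^{2\delta/\pi}$;

c) *if $\delta<\pi/6$, the bound in* b) *also holds for $\mathbf r\{\angle(\hat\theta,\theta)>\delta_p\}$, where $\sin\delta_p=\sqrt{2(p-1)/p}\,\sin\delta$. In particular $\delta_2=\delta$.*

The proof follows Lemmas 1–3. The first lemma is the source of the threshold $\rho_*$.

**Lemma 1.** *For unit vectors $a,b,a',b'$ with nonnegative coordinates,*

$$\big(\langle a,a'\rangle\langle b,b'\rangle\big)^{1-w}\big(\langle a,b'\rangle\langle b,a'\rangle\big)^{w}\le e^{-E(\langle a,b\rangle)-E(\langle a',b'\rangle)}.\tag{4.1}$$

*Proof.* For $v<0$ let
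$$\psi(v)=(1-w)\ln(1+e^v)+w\ln(1-e^v),$$
with $\psi(-\infty)=0$ and $\psi(0)=-\infty$. With $z=e^v$,

$$\psi''(v)=z\Big[\frac{1-w}{(1+z)^2}-\frac{w}{(1-z)^2}\Big].$$

Thus $\psi$ is convex for $z\le z_*:=(1-\rho_*)/(1+\rho_*)$ and concave for $z\ge z_*$. Let $\tilde\psi$ equal $\psi$ up to $\ln z_*$ and follow the tangent line afterwards. Then $\tilde\psi\ge\psi$ and $\tilde\psi$ is convex. It has a finite limit at $-\infty$, so it is nondecreasing.

Put $z=(1-\langle a,b\rangle)/(1+\langle a,b\rangle)$, and define $z'$ from $a',b'$ in the same way. We claim that

$$\tilde\psi(\ln z)-\ln(1+z)\le-E(\langle a,b\rangle).\tag{4.2}$$

For $z\le z_*$ this is an equality. For $z\ge z_*$ the right side is constant. The left side decreases there, because $\psi'(\ln z_*)\le z_*/(1+z_*)\le z/(1+z)$. This proves (4.2).

Let
$$X=\tfrac14\langle a+b,a'+b'\rangle,\qquad Y=\tfrac14\langle a-b,a'-b'\rangle.$$
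Then $X+Y$ is the mean of $\langle a,a'\rangle$ and $\langle b,b'\rangle$, and $X-Y$ is the mean of $\langle a,b'\rangle$ and $\langle b,a'\rangle$. So the left side of (4.1) is at most $H^2$, where $H=(X+Y)^{1-w}(X-Y)^w$. By the Cauchy–Schwarz inequality,

$$X\le X_0:=[(1+z)(1+z')]^{-1/2},\qquad |Y|\le X_0\sqrt{zz'}.$$

Since $w<1/2$, replacing $(X,Y)$ by $(X_0,|Y|)$ does not decrease $H$. Therefore

$$2\ln H\le2\ln X_0+2\tilde\psi\Big(\frac{\ln z+\ln z'}2\Big)\le2\ln X_0+\tilde\psi(\ln z)+\tilde\psi(\ln z').$$

Now apply (4.2) to $z$ and to $z'$. ∎

Take directions $\theta_1,\dots,\theta_l$, pairs $P^1,\dots,P^l$ on a common finite alphabet, and a probability vector $\lambda$. Write $\sigma_i=\sigma_{\theta_i}$ and define

$$W_\lambda(x)=\sum_y\prod_{i:\lambda_i>0}P^i_{\sigma_i(x)}(y)^{\lambda_i},\qquad J(\lambda)=-\operatorname{av}\ln W_\lambda,\tag{4.3}$$

where av is the volume average over the window. Hölder's inequality gives $W_\lambda\le1$. Call the tuple $(\theta_1,\dots,\theta_l)$ *separated* if for every choice of the pairs there is a $\lambda$ with

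$$J(\lambda)\ge\sum_i\lambda_i\Psi(P^i).\tag{4.4}$$

Changing the sign of some $\theta_i$ does not affect this property.

Consider two vectors at an angle $d\le\pi/2$. Their signs differ on the fraction $d/\pi$ of the window. Let $a,b,a',b'$ be the square roots of $P^1_+,P^1_-,P^2_+,P^2_-$. Then

$$2J(\tfrac12,\tfrac12)=\Big(1-\frac d\pi\Big)U+\frac d\pi V,\tag{4.5}$$

where $U=-\ln(\langle a,a'\rangle\langle b,b'\rangle)\ge0$ and $V=-\ln(\langle a,b'\rangle\langle b,a'\rangle)\ge0$.

By Lemma 1, the right side of (4.5) is at least $E(P^1)+E(P^2)$ when $d/\pi=w$. Exchanging $a'$ and $b'$ gives the same at $d/\pi=1-w$, and hence at all intermediate values. For $d/\pi<w$ the right side is at least $d/(\pi w)$ times its value at $w$. Thus

$$J(\tfrac12,\tfrac12)\ge\min\Big(1,\frac d{2\delta}\Big)\frac{E(P^1)+E(P^2)}2.\tag{4.6}$$

In particular, *two directions with $\angle(\theta_1,\theta_2)\ge2\delta$ are separated*, for either reward.

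A *step pair* is a pair $P$ on $\{1,\dots,k\}$ with positive dyadic rational entries. Let $\mathbf P_{\theta,P}$ be the law of independent observations for which $u(x)$ has the density $kP_{\sigma_\theta(x)}(j)$ on $((j-1)/k,j/k)$, $j=1,\dots,k$.

**Lemma 2.** *Let $\Psi$ be either reward. Let $\mathcal A_\theta$ be the event that some separated tuple $\theta_1,\dots,\theta_l\in\Theta$, $l\le p$, satisfies $L(\theta_i)\ge L(\theta)$ for all $i$. For each step pair $P$, uniformly in $\theta\in\Theta$,*

$$\mathbf P_{\theta,P}(\mathcal A_\theta)\le e^{-N\Psi(P)+o(N)}.$$

*Proof.* For small $h$ we have $P\in\mathcal P_K$. Let $\tau$ be an ordering of the nodes. The probability of observing $\tau$ together with the interval counts $c=(n_1,\dots,n_k)$ is

$$\frac{\prod_xP_{\sigma_\theta(x)}(j(x))}{\prod_jn_j!}\le e^Nm(\theta,c,P).$$

Summing over $c$ gives

$$\mathbf P_{\theta,P}(\tau)\le(N+1)^Ke^{N-N\Psi(P)}L(\theta).\tag{4.7}$$

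We shall show that, uniformly over separated tuples, cuts $c^i$ and pairs $P^i\in\mathcal P_K$,

$$\sum_\tau\min_i\ m(\theta_i,c^i,P^i)e^{N\Psi(P^i)}\le e^{-N+o(N)}.\tag{4.8}$$

This suffices. Indeed, on $\mathcal A_\theta$ the score $L(\theta)$ is at most one of these minima. By (2.4) there are only $e^{o(N)}$ choices of sign vectors, cuts and pairs, so the lemma follows from (4.7) and (4.8).

The common refinement of the cuts has at most $pK$ nonempty blocks $y$, of sizes $\nu_y$. If $y$ lies in group $j$ of $c^i$, put
$$\tilde P^i_\pm(y)=P^i_\pm(j)\,\nu_y/n^i_j.$$
For each empty group $j$ of $c^i$ add a new letter, with mass $P^i_\pm(j)$ under $\tilde P^i_\pm$ and mass zero under the other pairs. The $\tilde P^i$ are pairs on a common alphabet and do not depend on $\tau$. Also $\rho_t(\tilde P^i)=\rho_t(P^i)$, so the rewards are unchanged. Choose $\lambda$ as in (4.4) for these pairs.

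Let $W^0(x)\le W_\lambda(x)$ be the part of the sum (4.3) taken over the blocks. Since $\tilde P^i_\pm(y)\ge\nu_y/(KN)$, we have $1/K\le W^0\le1$. The function $W^0$ is constant on each of at most $2^p$ convex cones. The fraction of nodes in such a cone differs from its volume fraction by $O(h/R)$. By (2.4),
$$\prod_xW^0(x)\le e^{-NJ(\lambda)+o(N)}.$$

If $y(x)$ denotes the block of $x$, then
$$m(\theta_i,c^i,P^i)=\prod_x\tilde P^i_{\sigma_i(x)}(y(x))/\nu_{y(x)}.$$
Each possible map $x\mapsto y(x)$ arises from $\prod\nu_y!$ orderings. Using $\nu!\le e\nu\cdot\nu^\nu e^{-\nu}$, we obtain

$$\sum_\tau\prod_im(\theta_i,c^i,P^i)^{\lambda_i}\le\prod_y\frac{\nu_y!}{\nu_y^{\nu_y}}\prod_xW^0(x)\le e^{-N-NJ(\lambda)+o(N)}.$$

A minimum does not exceed a weighted geometric mean, so (4.4) gives (4.8). ∎

**Lemma 3.** *For every continuous $F$ there are step pairs $P^{(q)}$, $q=2,3,\dots$, such that $\rho_t(P^{(q)})\to\rho_t$ locally uniformly in $t\in(0,1)$, and*

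$$\mathbf P_\theta(\mathcal A)\le e^{N/q}\,\mathbf P_{\theta,P^{(q)}}(\mathcal A)^{1-1/q}$$

*for every grid, every $\theta\in\Theta$ and every event $\mathcal A$ determined by the ordering.*

The proof is in the Appendix.

*Proof of Theorem 1.* a) We use Hoeffding's inequality [6]: a sum of $k$ terms drawn without replacement from a centered population in $[-1,1]$ exceeds $a$ in modulus with probability at most $2e^{-a^2/(2k)}$. A union bound gives $A_0=O(\sqrt{N\ln N})$.

Fix a step pair $P$. Let $j(x)$ be the number of the interval containing $u(x)$, and put

$$Z=\sum_x\sigma_\theta(x)\ln\frac{P_+(j(x))}{P_-(j(x))}.$$

If $T\le A_0$, the signs $\sigma_\theta(x)$ in each interval have a sum of modulus at most $2A_0$, so $Z\le o(N)$. Under $\mathbf P_{\theta,P}$ the mean of $e^{-Z/2}$ is $\rho(P)^N$. Markov's inequality gives
$$\mathbf P_{\theta,P}(T\le A_0)\le\rho(P)^Ne^{o(N)}.$$
Apply Lemma 3, let $h\to0$, and then let $q\to\infty$.

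b) If $\theta\notin S$, then $L(\theta')\ge L(\theta)$ for some $\theta'$ with $\angle(\theta,\theta')\ge2\delta$. The tuple $(\theta,\theta')$ is separated, so $\mathcal A_\theta$ occurs. Lemmas 2 and 3 and the continuity of $E$ give the assertion.

c) We recall the proof of Jung's theorem on the sphere. Let $\mathcal Y$ be a nonempty compact set of directions of diameter at most $2\delta<\pi/3$. Choose their signs so that all are within $2\delta$ of one of them. Since $4\delta<\pi-2\delta$, all their scalar products are then at least $\cos2\delta$.

Let $\zeta$ be the point of the convex hull of $\mathcal Y$ nearest to the origin, and write $|\zeta|=\cos r$. Then $\langle\theta',\zeta\rangle\ge|\zeta|^2$ on $\mathcal Y$, so $\mathcal Y$ lies in a cap of radius $r$. Carathéodory's theorem in the supporting hyperplane gives

$$\zeta=\sum_{i=1}^l\mu_i\theta_i,\qquad l\le p,\quad\theta_i\in\mathcal Y,\quad\langle\theta_i,\zeta\rangle=|\zeta|^2,\tag{4.9}$$

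with a probability vector $\mu$. Hence $\cos^2r\ge\cos2\delta+(1-\cos2\delta)/p$, that is, $r\le\delta_p$. Taking for $\mathcal Y$ the closure of $S$, we see that $\theta\in S$ implies $\angle(\hat\theta,\theta)\le\delta_p$. ∎

## 5. OPTIMALITY OF THE EDGE DETECTION ALGORITHM

A *$\delta$-procedure* is any rule which computes from the data a set $S$ of directions of diameter at most $2\delta$. It need not be based on ranks. A point estimate defines a $\delta$-procedure through the cap of radius $\delta$ around it.

**Theorem 2.** *Let $0<\delta<\pi/4$.*

a) *A test whose false alarm probability is at most $\epsilon$ for every constant signal and every continuous noise distribution has $\mathbf r\{\text{no edge is declared}\}\ge\rho$.*

b) *Every $\delta$-procedure, even one depending on $F$ and $s^\pm$, has $\mathbf r\{\theta\notin S\}\ge\rho^{2\delta/\pi}$.*

c) *Let $0<\rho_0<\rho_*$, $s^-=0$ and $s^+=2$. There are two continuous noise distributions, both with $\rho>\rho_0$, such that every $\delta$-procedure has $\mathbf r\{\theta\notin S\}>\rho^{2\delta/\pi}$ for at least one of them.*

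Together with Theorem 1, this shows that *a single procedure attains the bound in* b) *for all $F,D$ with $\rho\ge\rho_0$ if and only if $\rho_0\ge\rho_*$.*

*Proof.* We use the usual change of measure. Split the window into finitely many fixed polyhedral cones with volume fractions $\omega_j$. Let the observations be independent, with the law $Q_j$ in the $j$-th cone under $\mathbf Q$ and the law $P_j$ under $\mathbf P$. Suppose that
$$I=\sum_j\omega_j\,\mathrm{KL}(Q_j|P_j)<\infty,$$
where KL is the Kullback–Leibler divergence. By the law of large numbers, $N^{-1}\ln(d\mathbf Q/d\mathbf P)\to I$ in $\mathbf Q$-probability. Therefore

$$\mathbf Q(\mathcal A)\ge\text{const}>0\quad\Longrightarrow\quad\mathbf P(\mathcal A)\ge e^{-NI-o(N)}.\tag{5.1}$$

We work along a sequence of grids, so almost every direction belongs to all the sets $\Theta$. In a) and b) we may assume $\rho>0$. The continuous law $G$ with density $\sqrt{f_+f_-}/\rho$ satisfies
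$$\mathrm{KL}(G|F_+)+\mathrm{KL}(G|F_-)=-2\ln\rho.$$

a) Let all observations have the law $G$ under $\mathbf Q$. Then no edge is declared with probability at least $1-\epsilon$, and $I=-\ln\rho$.

b) Take $\theta,\theta'$ at an angle $d$ slightly larger than $2\delta$. Under $\mathbf Q$ use $G$ where their signs differ, and the common law elsewhere. Then $I=-(d/\pi)\ln\rho$ for both $\mathbf P_\theta$ and $\mathbf P_{\theta'}$. One of the events $\theta\notin S$, $\theta'\notin S$ has $\mathbf Q$-probability at least $1/2$. Apply (5.1) and let $d\to2\delta$.

c) We first work with four letters. Choose $\beta_1\in(0,\pi/4)$ with $\rho_0<\sin2\beta_1<\rho_*$. For a small $\eta>0$ put

$$\omega_1=1-\eta,\quad\omega_2=\eta,\quad\cot\beta_2=e^{1/\eta},\quad\xi_1=1,\quad\xi_2=-(1-\eta)\ln\cot\beta_1,$$

with $\beta_2\in(0,\pi/4)$. Then

$$\sum_j\omega_j\xi_j\ln\cot\beta_j=0.\tag{5.2}$$

For small $|t|$ let $\alpha_j=\beta_j+t\xi_j$ and

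$$P^t_+=(\omega_1\cos^2\alpha_1,\ \omega_2\cos^2\alpha_2,\ \omega_1\sin^2\alpha_1,\ \omega_2\sin^2\alpha_2).$$

Let $P^t_-$ be the cyclic shift of $P^t_+$ by two places. The affinity of this pair is $g(t)=\sum_j\omega_j\sin(2\beta_j+2t\xi_j)$.

Compare the hypotheses $(\theta,P^t)$ and $(\theta',P^{-t})$, with $\theta,\theta'$ at the angle $2\delta$. On the cone where the signs are $(\sigma,\sigma')$, let $Q$ be proportional to $(P^t_\sigma P^{-t}_{\sigma'})^{1/2}$. Let $I(t)$ be the value of $I$ for the first hypothesis. By symmetry its value for the second is $I(-t)$. We claim that, for small $\eta$, the smooth function
$$\Phi(t)=I(t)+w\ln g(t)$$
is negative for all small $t\ne0$.

The sum $I(t)+I(-t)$ equals the expression (4.5). Hence

$$\Phi(t)+\Phi(-t)=-2(1-w)\ln\sum_j\omega_j\cos2t\xi_j+w\ln\frac{g(t)g(-t)}{g(0)^2}.$$

It follows that $\Phi(0)=0$ and

$$\Phi''(0)=4(1-w)\sum_j\omega_j\xi_j^2+w(\ln g)''(0)\ \longrightarrow\ 4\Big(1-w-\frac w{\sin^22\beta_1}\Big)\quad\text{as }\eta\to0.$$

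The limit is negative because $\sin2\beta_1<\rho_*$. Fix $\eta$ so that $\Phi''(0)<0$ and $g(0)>\rho_0$.

It remains to compute $\Phi'(0)$. The cones with $\sigma=\sigma'$ contribute $O(t^2)$ to $I(t)$. The other two contribute
$$w\Big[-\ln g(0)+\frac1{g(0)}\sum_j\omega_jH_j(t\xi_j)\Big],$$
where

$$H_j(v)=\frac{\sin2\beta_j-\sin2v}2\ln\frac{\sin(\beta_j-v)}{\cos(\beta_j+v)}+\frac{\sin2\beta_j+\sin2v}2\ln\frac{\cos(\beta_j-v)}{\sin(\beta_j+v)}.$$

We have $H_j'(0)=2\ln\cot\beta_j-2\cos2\beta_j$ and $g'(0)=2\sum\omega_j\xi_j\cos2\beta_j$. So $\Phi'(0)=0$ by (5.2), and the claim follows. Fix $t\neq0$ such that

$$I(\pm t)<-w\ln g(\pm t),\qquad g(\pm t)>\rho_0.\tag{5.3}$$

We now realize these pairs by additive noise. Let $F^{t}$ have the density $P_-^{t}(y)/k$ on $[4i+y-1,4i+y)$, for $y=1,\dots,4$ and $0\le i<k$. Its shift by 2 has the periodic pattern $P^t_+$. Define $F^{-t}$ likewise. Spread each $Q$ in the same way over the $k-1$ periods in $[4,4k)$.

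The divergences increase by $\ln(k/(k-1))$, and the affinities become $(1-\frac1{2k})g(\pm t)$. Thus the strict inequalities (5.3) persist for large $k$, and also when the angle is slightly increased above $2\delta$. After this increase $S$ cannot contain both directions. So one of the events $\theta\notin S$, $\theta'\notin S$ has $\mathbf Q$-probability at least $1/2$ for infinitely many grids. Now (5.1) proves c) for $F^t$ and $F^{-t}$. ∎

## 6. JUSTIFICATION OF THE POINT ESTIMATION ALGORITHM

**Theorem 3.** *Let $p\ge2$ and $A>1$. There is $\delta_0=\delta_0(A,p)>0$ such that for $\delta\le\delta_0$ the estimate of Section 3 has the following properties:*

a) $\mathbf r\{\angle(\check\theta,\theta)>\delta\}\le e^{-E(\rho)/3}$ *for every continuous $F$ and every $D>0$;*

b) *if also $e^{-A}<\rho<e^{-1/A}$ and* (1.3) *holds, then*
$$\mathbf r\{\angle(\check\theta,\theta)>\delta\}=\rho^{2\delta/\pi},$$
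*which is optimal even for known $F$ and $s^\pm$.*

**Lemma 4.** *For $\delta\le\delta_0(A,p)$ and the reward of Step 1′, every set of directions which lies in no closed cap of radius $\delta$ contains a separated tuple of at most $p$ elements.*

*Proof.* In this proof $o(1)$ refers to $\delta\to0$ and is uniform for fixed $A,p$. We use the bound

$$\Big|\int\prod f_i^{\lambda_i}-\int\prod g_i^{\lambda_i}\Big|\le\sum_i\|f_i-g_i\|_1^{\lambda_i}\tag{6.1}$$

for probability densities and positive weights with sum one. It follows by changing one factor at a time and using $|a^\lambda-b^\lambda|\le|a-b|^\lambda$ and Hölder's inequality.

By compactness the set may be assumed finite. By (4.6) we may assume that all its angles are less than $2\delta$. Take $\theta_1,\dots,\theta_l$ from (4.9); here $r>\delta$. Write $\theta_i=\zeta+v_i\sin r$. The $v_i$ are unit vectors, and $\sum\mu_iv_i=0$. The angle $d_{ij}$ between $\theta_i$ and $\theta_j$ satisfies

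$$2\delta>d_{ij}\ge2\arcsin\big(\tfrac12|v_i-v_j|\sin\delta\big)\ge|v_i-v_j|\sin\delta.\tag{6.2}$$

Suppose that for some pairs $P^1,\dots,P^l$ inequality (4.4) fails for every $\lambda$. Put $E_i=E(P^i)$. Let $W_{ij},J_{ij}$ be the quantities (4.3) with weights $1/2$ at $i$ and $j$.

Then $J_{ij}<-w\ln\rho_*=o(1)$. In (4.5) this forces $U=o(1)$, so

$$\|P^i_\pm-P^j_\pm\|_1=o(1)\qquad\text{for all }i,j.\tag{6.3}$$

Consequently, if some $P^j\in\mathcal G$, then $E_i=(1+o(1))E_j$ for all $i$.

Suppose that $P^i\notin\mathcal G$. Choose $j$ with $\langle v_i,v_j\rangle\le0$. By (6.2) and (4.6), $2J_{ij}\ge0.7(E_i+E_j)$ for small $\delta$. This is at least $\Psi(P^i)+\Psi(P^j)$: trivially if $P^j\notin\mathcal G$, and by the preceding remark if $P^j\in\mathcal G$. That contradicts our supposition. So all the pairs are in $\mathcal G$.

Put $B=-\ln\rho(P^1)\in[1/A,A]$. Then $\Psi(P^i)=E_i=wB(1+o(1))$. Let $t(x)$ be the sum of the $\lambda_i$ with $\sigma_i(x)=+$. If the nonzero weights are bounded below by a positive constant, then (3.1), (6.1) and (6.3) give

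$$W_\lambda(x)W_\lambda(-x)\le e^{-8Bt(x)(1-t(x))}+o(1).\tag{6.4}$$

Number the vectors so that $|v_1-v_2|$ is maximal, and put
$$\kappa=\max_i\min(|v_i-v_1|,|v_i-v_2|).$$
Some $v_i$ has $\langle v_i,v_1+v_2\rangle\le0$. It is within $\kappa$ of $v_1$ or $v_2$, and each of these has the scalar product $|v_1+v_2|^2/2$ with $v_1+v_2$. Hence $|v_1+v_2|\le2\kappa$. By (6.2), $v_1\ne-v_2$, so $\kappa>0$. After renumbering, $\kappa=|v_3-v_2|\le|v_3-v_1|$.

*Case 1: $\kappa\le1/48$.* For $j=2,3$ we have $|v_1+v_j|\le3\kappa$, so $|v_1-v_j|/2\ge1-9\kappa^2/4$. By (6.2), for small $\delta$,

$$d_{12},\,d_{13}\ge2\delta(1-3\kappa^2),\qquad d_{23}\ge\kappa\sin\delta.$$

Take the weights $1/2,1/4,1/4$ at the indices $1,2,3$. The Cauchy–Schwarz inequality gives $W_\lambda\le\overline W:=(W_{12}W_{13})^{1/2}$ everywhere.

Consider the symmetric set where $\sigma_2\ne\sigma_3$; its volume fraction is $d_{23}/\pi$. There $t(x)\in\{1/4,3/4\}$, so by (6.3) and (6.4),

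$$W_\lambda(x)W_\lambda(-x)\le e^{-3B/2}+o(1),\qquad \overline W(x)\overline W(-x)=e^{-B}+o(1).$$

Using (4.6), we get

$$J(\lambda)\ge\frac{J_{12}+J_{13}}2+\frac{d_{23}}\pi\Big(\frac B4-o(1)\Big)\ge\Big(1-3\kappa^2+\frac\kappa8(1-o(1))\Big)\sum\lambda_iE_i.$$

Since $3\kappa^2\le\kappa/16$, inequality (4.4) holds, a contradiction.

*Case 2: $\kappa>1/48$.* Consider all systems of $l$ unit vectors whose convex hull contains zero and whose first three members are at mutual distances at least $1/48$. They form a compact set. We claim that on this set

$$\max_\lambda\sum_{i,j}\lambda_i\lambda_j|v_i-v_j|>1.\tag{6.5}$$

If no two vectors are opposite, use weights $\mu$ with $\sum\mu_iv_i=0$. Then $\sum\mu_i\mu_j|v_i-v_j|^2=2$ and all distances are less than 2, which gives (6.5). If $v$ and $-v$ both occur, take a third vector $v'\ne\pm v$ and the weights $(1-\eta)/2,(1-\eta)/2,\eta$. The sum equals
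$$(1-\eta)^2+\eta(1-\eta)(|v'-v|+|v'+v|).$$
It exceeds 1 for small $\eta$, because $|v'-v|+|v'+v|>2$.

By compactness, and after mixing $\lambda$ slightly with the uniform weights, we may assume that the sum in (6.5) is at least $1+c$ and that all $\lambda_i\ge c$, where $c=c(p)>0$.

The set where $0<t(x)<1$ has volume fraction $O(\delta)$, and
$$\operatorname{av}\,t(1-t)=\frac1{2\pi}\sum_{i,j}\lambda_i\lambda_jd_{ij}.$$
Use (6.4) on this set and $W_\lambda\le1$ elsewhere. With (6.2) this gives

$$J(\lambda)\ge\frac{2B}\pi(1+c)\sin\delta-o(\delta)>\max_iE_i,$$

again a contradiction. ∎

*Proof of Theorem 3.* Suppose that $\angle(\check\theta,\theta)>\delta$. Then the minimum in Step 2′ is at least $L(\theta)$. Hence the set $\{\theta'\in\Theta:L(\theta')\ge L(\theta)\}$ lies in no cap of radius $\delta$. By Lemma 4 the event $\mathcal A_\theta$ occurs. Lemmas 2 and 3 give

$$\mathbf r\{\angle(\check\theta,\theta)>\delta\}\le\liminf_{q\to\infty}e^{-\Psi(P^{(q)})}.$$

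Since $\Psi\ge E/3$, assertion a) follows. Under the hypotheses of b), $P^{(q)}\in\mathcal G$ for large $q$. Also $\rho_*<e^{-A}$ if $\delta_0$ is small. So the right side equals $\rho^w$. The reverse inequality is Theorem 2b). ∎

## 7. COMPARISONS AND REMARKS

*The centroid algorithm.* Choose $u_0$ with $F_+(u_0)=1-F_-(u_0)=:\gamma_0$. This is the limiting fraction of misclassified points in [7]. Assume $0<\gamma_0<1/2$, and take a unit vector $\varphi\perp\theta$.

For small $\delta$, define $\mathbf Q$ by adding $(\frac12-\gamma_0)\tan(2\delta)\,\sigma_\varphi(x)$ to the probability of $u(x)>u_0$. Keep the conditional laws above and below $u_0$. Under $\mathbf Q$ the upper half of the sample differs from $\{u>u_0\}$ by $o(N)$ nodes, in probability. So the direction of its centroid tends to that of $\theta+\tan(2\delta)\varphi$. Here $I=O(\delta^2)$. By (5.1), the angular error exponent of the algorithm of [7] is $O(\delta^2)$.

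*Maximum likelihood.* Let the noise be Gaussian, with $F$ and $s^\pm$ known. Take $\theta'$ at an angle slightly larger than $\delta$ from $\theta$. Where the signs differ, move the mean just past $(s^++s^-)/2$, to the side prescribed by $\theta'$. Under this law the normalized log-likelihood converges uniformly, and its limit is maximal only at $\theta'$. By (5.1) the maximum likelihood estimate has exponent at most $-(\delta/\pi)\ln\rho$. This is half the exponent obtained from ranks in Theorem 3b).

*A condition on $F$ is needed in Theorem 3b).* Let $p\ge3$ and let $\delta$ be small. Take three normals forming an equilateral triangle with circumradius slightly larger than $\delta$ and side $d<2\delta$. Any point estimate is more than $\delta$ away from one of them. Let $\mathbf Q$ use $F_+$ or $F_-$ according to the majority of the three signs. Each normal is outvoted on the fraction $d/(2\pi)$ of the window.

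For the noise density $e^{-|u|}/2$ we get

$$I=\frac d{2\pi}(D-1+e^{-D}),\qquad -w\ln\rho=\frac{2\delta}{\pi}\Big(\frac D2-\ln\Big(1+\frac D2\Big)\Big).$$

For large $D$ the first number is smaller. So no point estimate reaches the exponent $-w\ln\rho$, even with $F$ known. For $p\ge3$ and general $F$ we have not determined the best exponent of a point estimate; Theorems 1c) and 2b) bound it from the two sides.

*Curved edges.* The upper bounds in Theorems 1 and 3 remain true if $o(N)$ nodes carry the level of the opposite side (see the Appendix). The proofs use only $h/R\to0$. Hence these bounds apply at a point of any $C^1$ surface separating two constant levels, provided that $R\to0$, $h/R\to0$, and the tangent plane contains no node.

## APPENDIX

*Proof of Lemma 3.* Apply the continuous function $(F_++F_-)/2$ to all observations. It is nondecreasing, and it is one-to-one outside a set of probability zero. So it preserves the ordering almost surely and preserves each $\rho_t$. We may therefore assume that $f_\pm$ are Lebesgue densities on $[0,1]$ with $f_++f_-=2$.

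Fix $q$. Let $f_\pm^{[k]}$ be obtained by averaging $f_\pm$ over $k$ equal intervals, where $k$ is a power of two. Put $g_\pm=(1-\eta)f^{[k]}_\pm+\eta$. As $k\to\infty$, $f^{[k]}_\pm\to f_\pm$ almost everywhere. By bounded convergence,

$$\lim_k\|g_\pm-f_\pm\|_1\le2\eta,\qquad\lim_k\int f_\pm^qg_\pm^{1-q}\le(1-\eta)^{1-q}.$$

Choose $\eta$ small and then $k$ large. Perturb the positive interval masses to dyadic rationals with sum one. This yields a step pair $P^{(q)}$ whose densities satisfy

$$\|g_\pm-f_\pm\|_1\le1/q,\qquad\int f_\pm^qg_\pm^{1-q}\le e.\tag{A.1}$$

The first bound and (6.1) give the convergence of $\rho_t(P^{(q)})$. By Hölder's inequality,

$$\mathbf P_\theta(\mathcal A)\le\Big(\prod_x\int f_{\sigma_\theta(x)}^q\,g_{\sigma_\theta(x)}^{1-q}\Big)^{1/q}\mathbf P_{\theta,P^{(q)}}(\mathcal A)^{1-1/q}.\tag{A.2}$$

The second bound in (A.1) completes the proof. ∎

A node carrying the opposite level contributes to the product in (A.2) the finite factor $\int f_\mp^qg_\pm^{1-q}$. Thus $o(N)$ such nodes change (A.2) only by a factor $e^{o(N)}$, as asserted in Section 7.

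## REFERENCES

1. E. Arias-Castro, R. M. Castro, E. Tánczos and M. Wang, *Distribution-free detection of structured anomalies: permutation and rank-based scans*, J. Amer. Statist. Assoc. **113** (2018), 789–801.
2. H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations*, Ann. Math. Statist. **23** (1952), 493–507.
3. M. Feder and N. Merhav, *Universal composite hypothesis testing: a competitive minimax approach*, IEEE Trans. Inform. Theory **48** (2002), 1504–1517.
4. P. Hall and M. Raimondo, *Approximating a line thrown at random onto a grid*, Ann. Appl. Probab. **7** (1997), 648–665.
5. H. Henneuse, *A geometric approach for multivariate jumps detection*, arXiv:2410.03231 (2024).
6. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.
7. A. I. Katsevich and A. G. Ramm, *Multidimensional algorithm for finding discontinuities of signals from noisy discrete data*, Math. Comput. Modelling **18** (1993), 89–107.
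8. K. Kim and I. Ohn, *Rate-optimal neural boundary detection from unlabeled noisy images*, arXiv:2606.00715 (2026).
9. A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, New York, 1993.
10. Y. Li, S. Nitinawarat and V. V. Veeravalli, *Universal outlier hypothesis testing*, IEEE Trans. Inform. Theory **60** (2014), 4066–4082.
11. Ya. Nikitin, *Asymptotic Efficiency of Nonparametric Tests*, Cambridge University Press, Cambridge, 1995.
12. A. Puhalskii and V. Spokoiny, *On large-deviation efficiency in statistical inference*, Bernoulli **4** (1998), 203–272.
13. S. Zhu, B. Chen, Z. Chen and P. Yang, *Asymptotically optimal one- and two-sample testing with kernels*, IEEE Trans. Inform. Theory **67** (2021), 2074–2092.
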